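# Regularization Inertial Proximal Point Algorithm with Approximate Operators in Reflexive Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the regularization inertial proximal point algorithm of Buong and Tuyen for a common fixed point of $N$ nonexpansive mappings. The inertial term is assumed small relative to the regularization, and the mappings may be replaced by consistent, slowly varying, pointwise convergent approximations. We prove strong convergence in every reflexive, strictly convex and smooth Banach space whose duality mapping sends bounded $\Delta$-null sequences to weakly null ones. The last condition is strictly weaker than uniform Gâteaux differentiability of the norm. For $N\ge2$, no other reflexive space gives convergence to a solution for all such approximations. For the finite-dimensional algorithm in a uniformly convex space with a uniformly Gâteaux differentiable norm, we remove the differentiability assumption on the mappings and restrict the projection error at one point only, through the modulus of smoothness. In Hilbert spaces, and in $l_q$, $1<q<\infty$, with coordinate projections, we find the necessary and sufficient condition on this error.

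**Mathematics Subject Classification:** 47H09, 47J25, 46B20

**Keywords:** Nonexpansive mapping, duality mapping, $\Delta$-convergence, modulus of smoothness, finite-dimensional approximation, regularization

## 1. Introduction

Let $E$ be a real Banach space with dual $E^*$. The value of $f\in E^*$ at $x$ is written $f(x)$ or $\langle x,f\rangle$. We put $a^+=\max\{a,0\}$ and denote the fixed point set of a mapping $T$ by $F(T)$.

**Definition 1.1.** $E$ is *smooth* if for each $x$ there is exactly one $j(x)\in E^*$ with $\langle x,j(x)\rangle=\|x\|^2=\|j(x)\|^2$. Its norm is *uniformly Gâteaux differentiable* if, for each $z$, the quotient $(\|x+tz\|-\|x\|)/t$ converges as $t\to0$, uniformly for $\|x\|=1$.

In a smooth space, $j$ is norm-to-weak\* continuous and

$$\|x+z\|^2\ge\|x\|^2+2\langle z,j(x)\rangle. \tag{1.1}$$

The norm is uniformly Gâteaux differentiable exactly when this continuity is uniform on bounded sets. This covers uniformly smooth spaces, and reflexive spaces with a weakly sequentially continuous duality mapping.

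**Definition 1.2.** The *modulus of smoothness* is
$$\rho_E(\tau)=\sup\{\tfrac12(\|x+y\|+\|x-y\|)-1:\ \|x\|\le1,\ \|y\|\le\tau\}.$$

The quotient $\rho_E(\tau)/\tau$ is nondecreasing. By Figiel [6], there is an absolute constant $L_0$ such that

$$\rho_E(\lambda\tau)\le L_0\lambda^2\rho_E(\tau),\qquad \lambda\ge1,\ \tau\ge0. \tag{1.2}$$

**Definition 1.3.** A bounded sequence $\{x_k\}$ is *$\Delta$-null* if
$$\liminf_{k\to\infty}(\|x_k+z\|-\|x_k\|)\ge0\quad\forall z\in E.$$
A smooth space has *property $(\Delta)$* if $\langle z,j(x_k)\rangle\to0$ for every $\Delta$-null sequence $\{x_k\}$ and every $z\in E$.

The notion of $\Delta$-convergence is due to Lim [11]. Solimini and Tintarev [19, Theorem 3.8] established the implication in $(\Delta)$ for uniformly convex and uniformly smooth spaces. It holds for every uniformly Gâteaux differentiable norm. Indeed, (1.1) gives $\liminf_k\langle z,j(x_k+tz)\rangle\ge0$ for $t>0$, and one lets $t\to0$ and then replaces $z$ by $-z$. Remark 1 below shows that $(\Delta)$ is strictly weaker.

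The problem under study is to find a point of

$$C:=\bigcap_{i=1}^NF(T_i),$$

where $T_i:E\to E$ are nonexpansive and $C\neq\emptyset$. We write $A_i=I-T_i$.

The proximal point algorithm of Rockafellar [16] need not converge strongly, as Güler [7] showed. Alvarez and Attouch [1] studied its inertial version, while Ryazantseva [17] and Xu [22] obtained strong convergence by regularization. Buong and Tuyen [5] combined the two devices in the scheme

$$c_n\Big(\sum_{i=1}^NA_i(u_{n+1})+\alpha_nu_{n+1}\Big)+u_{n+1}-u_n=\gamma_n(u_n-u_{n-1}), \tag{1.3}$$

where $u_0,u_1\in E$, $c_n,\alpha_n>0$ and $\gamma_n\ge0$. Put $b_n=c_n\alpha_n/(1+c_n\alpha_n)$.

**Theorem 1.1** [5, Theorem 2.2]. *Let $E$ be uniformly convex and uniformly smooth. Suppose that $0<\inf c_n\le\sup c_n<\infty$, $\sup\gamma_n<\infty$, $\alpha_n\searrow0$, and*
$$\sum b_n=\infty,\qquad \sum\frac{\gamma_n\|u_n-u_{n-1}\|}{b_n}<\infty,\qquad \frac{\alpha_n-\alpha_{n+1}}{\alpha_nb_n}\to0.$$
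*Then $\{u_n\}$ converges strongly to a point of $C$.*

Next, let $P_n$ be linear projections of norm one onto increasing finite-dimensional subspaces $E_n$, with
$$d_n(x):=\|x-P_nx\|\to0\quad\forall x\in E.$$
The finite-dimensional scheme of [5] is

$$c_n\Big(\sum_{i=1}^NP_nA_iP_n(v_{n+1})+\alpha_nv_{n+1}\Big)+v_{n+1}-v_n=\gamma_n(v_n-v_{n-1}), \tag{1.4}$$

with $v_0,v_1\in E_1$. Theorem 2.3 of [5] asserts its convergence when, in addition, each $T_i$ has a Lipschitz continuous Fréchet derivative and $d_n(y)=o(\alpha_n)$ for every $y\in C$. No condition on $\gamma_n$ is stated there, and the proof is written for $\gamma_n=0$.

Related schemes in the same spaces were treated in [21] and [8]. The geometric basis of such results is the convergence of the regularization path. Reich proved it for a weakly sequentially continuous duality mapping [14] and in uniformly smooth spaces [15]. Takahashi and Ueda [20] treated reflexive, strictly convex spaces with a uniformly Gâteaux differentiable norm. The closest later result on the iteration is due to Aoyama and Toyoda.

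**Theorem 1.2** [2]. *Let $E$ be uniformly convex with a uniformly Gâteaux differentiable norm, and let $A$ be $m$-accretive with a zero. If $t_n\in(0,1]$, $t_n\to0$, $\sum t_n=\infty$ and $\inf\lambda_n>0$, then*
$$x_{n+1}=t_nu+(1-t_n)(I+\lambda_nA)^{-1}x_n$$
*converges strongly to a zero of $A$.*

For $\gamma_n=0$, this already removes the last condition of Theorem 1.1. Its extension to sequences of mappings [3] also assumes a uniformly Gâteaux differentiable norm.

In this paper we go beyond that assumption. All results below are under the parameter conditions (P1) and (P2) of Section 2, which follow from those of Theorem 1.1.

Theorem 2.5 gives strong convergence in reflexive, strictly convex, smooth spaces with property $(\Delta)$, both for (1.3) and for approximations of the $T_i$ satisfying (A1)–(A3). Theorem 2.6 shows that, for $N\ge2$, these are precisely the reflexive spaces in which that statement holds. Strict convexity and smoothness are necessary already for (1.3). The necessity of $(\Delta)$ is proved only for the version with approximations.

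Theorem 2.7 treats (1.4) for arbitrary nonexpansive mappings in the spaces of Theorem 1.2. It suffices that $\rho_E(d_n(x_*))=o(\alpha_n)$ hold, in an averaged sense, at the limit $x_*$ alone. Theorem 2.8 gives the exact condition in Hilbert spaces and in $l_q$ with coordinate projections.

## 2. Main results

Put $T=N^{-1}\sum_iT_i$. If $E$ is strictly convex, then $C$ is closed and convex and $F(T)=C$; see [4]. We also use a theorem of Lindenstrauss [12]: every separable subset of a reflexive space lies in a separable subspace that is the range of a linear projection of norm one.

We begin with four lemmas.

**Lemma 2.1.** *Let $t_n>0$ and $\sum t_n=\infty$. If real sequences satisfy $(1+t_n)a_{n+1}\le a_n+t_n\varepsilon_n$, then $\limsup a_n\le\limsup\varepsilon_n$.*

*Proof.* If $\varepsilon_n\le\varepsilon$ for large $n$, then $(a_{n+1}-\varepsilon)^+\le(a_n-\varepsilon)^+/(1+t_n)$ for these $n$, and $\prod(1+t_n)=\infty$. ∎

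The next lemma adapts an argument of Ishikawa [9] to implicit steps.

**Lemma 2.2.** *Let $S_n$ be nonexpansive mappings of a Banach space. Suppose that $\{u_n\}$ and $w_n=u_{n+1}-S_nu_{n+1}$ are bounded, and that*
$$u_n-u_{n+1}=\kappa_n(w_n-y_n),\qquad \|S_nu_n-S_{n-1}u_n\|=o(\kappa_n),$$
*where $\kappa_n>0$, $\sum\kappa_n=\infty$ and $y_n\to0$. Then $w_n\to0$.*

*Proof.* Suppose $a=\limsup\|w_n\|>0$. Fix $L>0$ and put $\eta=ae^{-L}/4$. We have
$$(1+\kappa_n)w_n-w_{n-1}=\kappa_ny_n-(S_nu_{n+1}-S_{n-1}u_n).$$
For large $n$, the norm of the right side is at most $\kappa_n(a+\eta)$, and $\|y_n\|\le\eta$.

Take a large $m$ with $\|w_m\|\ge a-\eta$, and a norm-one functional $f$ with $f(w_m)=\|w_m\|$. Let $l\le m$ be the largest index with $\sum_{n=l}^m\kappa_n\ge L$. It tends to infinity with $m$. The numbers $\beta_n=a+\eta-f(w_n)$ satisfy
$$\beta_m\le2\eta,\qquad \beta_{n-1}\le(1+\kappa_n)\beta_n\quad(l<n\le m).$$
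Hence $\beta_n\le2\eta e^L=a/2$ for $l\le n\le m$, and
$$\|u_l-u_{m+1}\|\ge\sum_{n=l}^m\kappa_nf(w_n-y_n)\ge La/2.$$
For large $L$ this contradicts boundedness. ∎

The following two lemmas use the asymptotic center method of [15] and [20].

**Lemma 2.3.** *Let $E$ be reflexive and strictly convex, let $p_0\in C$, and let $\{x_k\}$ be bounded with*

$$\limsup_{k\to\infty}(\|x_k-Tz\|-\|x_k-z\|)\le0\quad\forall z\in E. \tag{2.1}$$

*Let $P$ be a norm-one linear projection onto a separable subspace $Y$ containing $p_0$ and all $x_k$. Then there is $p\in C\cap Y$ such that $\|p-p_0\|\le2\sup_k\|x_k-p_0\|$ and a subsequence of $\{x_k-p\}$ is $\Delta$-null.*

*Proof.* Pass to a subsequence for which $\Phi(z)=\lim\|x_k-z\|$ exists for all $z\in Y$. The function $\Phi$ is convex, continuous and coercive. Its minimizers therefore form a nonempty closed convex set, which has a unique point $p$ nearest to $p_0$.

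Since $\|x_k-PTp\|\le\|x_k-Tp\|$, condition (2.1) shows that $PTp$ is also a minimizer. Moreover,
$$\|PTp-p_0\|\le\|Tp-p_0\|\le\|p-p_0\|.$$
Thus $PTp=p$, and $y=Tp-p_0$ satisfies $\|y\|=\|Py\|\le\|(y+Py)/2\|$. Strict convexity gives $y=Py$, so $Tp=p$.

For $z\in E$ we have $\liminf\|x_k-z\|\ge\Phi(Pz)\ge\Phi(p)$, so $\{x_k-p\}$ is $\Delta$-null. Finally, $\|p-p_0\|\le\Phi(p)+\Phi(p_0)\le2\Phi(p_0)$. ∎

**Lemma 2.4.** *Let $E$ be reflexive, strictly convex and smooth, with property $(\Delta)$. There is a unique $x_*\in C$ such that*

$$\langle x_*,j(x_*-p)\rangle\le0\quad\forall p\in C. \tag{2.2}$$

*The solution of $z_t=(1-t)Tz_t$, $0<t<1$, converges strongly to $x_*$ as $t\to0$.*

*Proof.* For $p\in C$, nonexpansiveness gives $\langle z_t-Tz_t,j(z_t-p)\rangle\ge0$. Since $z_t-Tz_t=-tz_t/(1-t)$, we obtain

$$\langle z_t,j(z_t-p)\rangle\le0,\qquad \|z_t-p\|^2\le\langle-p,j(z_t-p)\rangle. \tag{2.3}$$

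Thus $\{z_t\}$ is bounded and $z_t-Tz_t\to0$. If $t_k\to0$, then $\{z_{t_k}\}$ satisfies (2.1). By Lemma 2.3, a subsequence of $\{z_{t_k}-p\}$ is $\Delta$-null for some $p\in C$. Property $(\Delta)$ and the second inequality in (2.3) show that this subsequence tends to zero in norm. By the first inequality, the point $p$ solves (2.2). If $p$ and $p'$ are two solutions, adding their inequalities gives $\|p-p'\|^2\le0$. ∎

Now let $T_{i,n}:E\to E$ be nonexpansive, and define $\{u_n\}$ from $u_0,u_1\in E$ by

$$c_n\Big(\sum_{i=1}^N(I-T_{i,n})(u_{n+1})+\alpha_nu_{n+1}\Big)+u_{n+1}-u_n=\gamma_n(u_n-u_{n-1}). \tag{2.4}$$

The contraction principle determines $u_{n+1}$ uniquely. Put
$$h_n=c_n\alpha_n,\qquad \sigma_n=\sum_{k=1}^{n-1}h_k.$$
Our conditions on the parameters are:

**(P1)** $\alpha_n\to0$, $h_n\to0$ and $\sum h_n=\infty$;

**(P2)** $\gamma_n\|u_n-u_{n-1}\|=o(h_n)$.

Note that (P1) implies $\sum c_n=\infty$. We call a nonnegative sequence $\{a_n\}$ *negligible* if

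$$\lim_{m\to\infty}\ \sup\Big\{\sum_{k=m}^{n-1}c_ka_k:\ n\ge m,\ \sigma_n-\sigma_m\le1\Big\}=0. \tag{2.5}$$

This holds, for instance, if $a_n=o(\alpha_n)$ or if $\sum c_na_n<\infty$. For $p\in C$ and $r>0$, set
$$\delta_n(p,r)=\max_i\sup_{\|x-p\|\ge r}\big(\|T_{i,n}x-p\|-\|x-p\|\big)^+.$$
Clearly $\delta_n(p,r)\le\max_i\|T_{i,n}p-p\|$. Our conditions on the approximations are:

**(A1)** (pointwise convergence) $T_{i,n}x\to T_ix$ for all $i$ and $x$;

**(A2)** (consistency) $\{\delta_n(p,r)\}$ is negligible for all $p\in C$ and $r>0$;

**(A3)** (slow variation) $\sup_{\|x\|\le R}\|T_{i,n}x-T_{i,n-1}x\|=o(c_n)$ for all $i$ and $R$.

All three hold for $T_{i,n}=T_i$, that is, for (1.3).

**Theorem 2.5.** *Let $E$ be reflexive, strictly convex and smooth, with property $(\Delta)$. Under (P1), (P2) and (A1)–(A3), the sequence (2.4) converges strongly to the point $x_*\in C$ given by (2.2). The following relaxations may be used separately or together.*

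*(i) If $E$ is uniformly convex, (A3) may be omitted.*

*(ii) If the norm is uniformly Gâteaux differentiable, (A2) is needed only for $p=x_*$.*

*Proof.* Put
$$S_n=\frac1N\sum_iT_{i,n},\qquad w_n=u_{n+1}-S_nu_{n+1},\qquad e_n=\frac{\gamma_n(u_n-u_{n-1})}{h_n}.$$
Then $e_n\to0$, and (2.4) becomes

$$(1+h_n)u_{n+1}+Nc_nw_n=u_n+h_ne_n. \tag{2.6}$$

*Step 1: the basic estimate.* Let $r>0$, and let $p\in C$ be a point at which (A2) holds. When $\|u_{n+1}-p\|\ge r$, define
$$f_n=\frac{j(u_{n+1}-p)}{\|u_{n+1}-p\|},\qquad \theta_n=\langle e_n-p,f_n\rangle-\frac N{\alpha_n}\langle w_n,f_n\rangle^+.$$
Since $\langle w_n,f_n\rangle\ge-\delta_n(p,r)$, applying $f_n$ to (2.6) gives
$$\|u_{n+1}-p\|\le\|u_n-p\|+h_n(\theta_n-r)+Nc_n\delta_n(p,r).$$
For large $m$, the indices $m,\dots,n-1$ can be divided into at most $1+2(\sigma_n-\sigma_m)$ intervals of the kind occurring in (2.5). Hence there are numbers $\varepsilon_m\searrow0$, depending on $p$ and $r$, such that

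$$\|u_n-p\|\le\|u_m-p\|+\sum_{k=m}^{n-1}h_k(\theta_k-r)+\varepsilon_m(1+\sigma_n-\sigma_m) \tag{2.7}$$

whenever $m$ is large and $\|u_{k+1}-p\|\ge r$ for $m\le k<n$.

In the spirit of Maingé [13], we isolate the steps at which this estimate gives too little decrease. Call $n$ *bad for $(p,r)$* if $\|u_{n+1}-p\|\ge r$ and $\theta_n>r/2$. We claim:

$$\text{if only finitely many indices are bad for }(p,r),\text{ then }\limsup\|u_n-p\|\le r. \tag{2.8}$$

Indeed, (2.7) and $\sigma_n\to\infty$ then force $\|u_m-p\|<r$ for infinitely many $m$. For large $n$, apply (2.7) from the last such $m\le n$. This gives $\|u_n-p\|\le r+\varepsilon_m$ and proves the claim.

Taking $p=x_*$ and $r=2\|x_*\|+2$ in (2.8), we find that
$$M:=\sup_n\|u_n-x_*\|<\infty.$$
By (A1), $\{w_n\}$ is bounded too.

*Step 2: sequences of bad indices.* Let $n_k\to\infty$ be bad for $(p,r)$, and put $x_k=u_{n_k+1}$. The definition of $\theta_n$ gives

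$$\liminf_{k\to\infty}\langle-p,j(x_k-p)\rangle\ge r^2/2. \tag{2.9}$$

We show that $w_{n_k}\to0$. Under (A3), this follows from Lemma 2.2 with $\kappa_n=Nc_n$ and $y_n=\alpha_n(e_n-u_{n+1})/N$.

Suppose instead that $E$ is uniformly convex. Since $\theta_{n_k}>0$ and $\alpha_n\to0$, we have $\langle w_{n_k},f_{n_k}\rangle^+\to0$. Together with $S_np\to p$, this yields
$$\|S_{n_k}x_k-p\|\le\|x_k-p\|+o(1),$$
$$\|(x_k-p)+(S_{n_k}x_k-p)\|\ge2\|x_k-p\|-o(1).$$
Uniform convexity again gives $w_{n_k}\to0$.

In either case $\{x_k\}$ satisfies (2.1), because
$$\|x_k-Tz\|\le\|w_{n_k}\|+\|x_k-z\|+\|S_{n_k}z-Tz\|.$$

*Step 3: a uniformly Gâteaux differentiable norm.* Here we follow the argument of [18]. Suppose infinitely many indices are bad for $(x_*,r)$, and take $x_k$ as in Step 2. By (1.1),
$$\|x_k-Tz_t\|^2\ge\|x_k-z_t\|^2+\frac{2t}{1-t}\langle-z_t,j(x_k-z_t)\rangle.$$
So (2.1) gives $\limsup_k\langle-z_t,j(x_k-z_t)\rangle\le0$. Let $t\to0$. Lemma 2.4 and the uniform continuity of $j$ give
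$$\limsup_k\langle-x_*,j(x_k-x_*)\rangle\le0,$$
contrary to (2.9). By (2.8), $u_n\to x_*$. Only (A2) at $x_*$ has been used.

In general this passage to the limit is unavailable. We shall instead prove that $\{u_n\}$ is relatively compact.

*Step 4: at a bad index there is a closer solution.* Choose a separable subspace $Y$ that contains $x_*$ and all $u_n$ and is the range of a norm-one projection. Put
$$D=\{p\in C\cap Y:\ \|p-x_*\|\le2M\}.$$
This set is separable, convex and weakly compact. We claim that for $p\in D$ and $r>0$ there are a finite set $Z\subset D$ and $\eta>0$ such that

$$\|u_{n+1}-p\|>\min_{z\in Z}\|u_{n+1}-z\|+\eta \tag{2.10}$$

for all sufficiently large $n$ that are bad for $(p,r)$.

Suppose not. Use the first $k$ terms of a dense sequence in $D$ as $Z$, and take $\eta=1/k$. We obtain bad indices $n_k\to\infty$ for which $x_k=u_{n_k+1}$ satisfies
$$\|x_k-p\|\le\|x_k-z\|+o(1)\quad\forall z\in D.$$
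By Step 2 and Lemma 2.3, after passing to a subsequence, $\{x_k-p'\}$ is $\Delta$-null for some $p'\in D$. Therefore
$$\|x_k-p\|\le\|x_k-p'\|+o(1)\le\|x_k-z\|+o(1)\quad\forall z\in E.$$
Thus $\{x_k-p\}$ is $\Delta$-null, and $(\Delta)$ contradicts (2.9).

*Step 5: every subsequence has a strong cluster point in $D$.* Let $K=1+\sup_{p\in D}\|p\|$. For fixed $p\in D$ and $L>0$,

$$\|u_n-p\|\le\|u_m-p\|+K(\sigma_n-\sigma_m)+o(1)\quad(m\to\infty), \tag{2.11}$$

uniformly over $n\ge m$ with $\sigma_n-\sigma_m\le L$. To see this, apply (2.7) from the last index in $[m,n]$ at which the distance to $p$ is less than $r$, or from $m$ if there is none. Since $\theta_k\le K$ for large $k$, this gives (2.11) with an additional term $r$, and $r>0$ is arbitrary.

Suppose that a subsequence $\{u_{m_k}\}$ has no strong cluster point in $D$. For $\tau\le0$, let $n_k(\tau)$ be the least $n\geq1$ with $\sigma_n\ge\sigma_{m_k}+\tau$. By (P1),
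$$n_k(\tau)\to\infty,\qquad \sigma_{n_k(\tau)}-\sigma_{m_k}\to\tau.$$
Fix a free ultrafilter $\mathcal U$ on the positive integers and set
$$\Phi_\tau(p)=\lim_{k,\mathcal U}\|u_{n_k(\tau)}-p\|,\qquad g(\tau)=\min_{p\in D}\Phi_\tau(p).$$
The minimum exists by weak compactness. We have $g\le M$, and $g(0)=3r$ for some $r>0$. By (2.11),

$$g(\tau')\le g(\tau)+K(\tau'-\tau),\qquad \tau\le\tau'\le0. \tag{2.12}$$

Define
$$\tau_*=\sup\{\tau\le0:\ g(\tau)\le2r-r\tau/4\},\qquad a=2r-r\tau_*/4.$$
The set is nonempty because $g$ is bounded. From (2.12) we get $g(\tau_*)\le a$, so $\tau_*<0$. By the definition of $\tau_*$,

$$g(\tau_*+t)>a-rt/4,\qquad 0<t\le|\tau_*|. \tag{2.13}$$

Choose $p\in D$ with $\Phi_{\tau_*}(p)\le a$, and take $Z$ and $\eta$ from Step 4 for $(p,r)$. We may assume that $p\in Z$ and $\eta\le r$. Fix $0<t\le|\tau_*|$ with $(K+r)t<\eta/2$.

By (2.11) and (2.13), for all $k$ in a set belonging to $\mathcal U$ and all $n_k(\tau_*)\le n\le n_k(\tau_*+t)$,
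$$\|u_n-p\|<a+\eta/2,\qquad \|u_n-z\|>a-\eta/2\quad(z\in Z).$$
Thus, at each step between these endpoints, $\|u_{n+1}-p\|\ge r$ and (2.10) fails. For large such $k$, none of these steps is bad. Now (2.7) gives
$$\Phi_{\tau_*+t}(p)\le a-rt/2,$$
which contradicts (2.13).

*Step 6: the limit.* Suppose infinitely many indices are bad for $(x_*,r)$. By Step 5, we may assume that the corresponding points $x_k$ converge to some $p\in C$. Then (2.2) gives
$$\langle-x_*,j(x_k-x_*)\rangle\to\langle x_*,j(x_*-p)\rangle\le0,$$
contrary to (2.9). Hence (2.8) applies for every $r>0$, and $u_n\to x_*$. ∎

We turn to the converse. Mappings built from norming functionals were used for a different necessity result by Kohlberg and Neyman [10].

**Theorem 2.6.** *Let $E$ be a Banach space and $N\ge2$. Fix $c_n,\alpha_n$ satisfying (P1), and let $\gamma_n=0$. Suppose that (2.4) converges strongly to a point of $C$ for all starting points, all nonexpansive $T_i$ with $C\ne\emptyset$, and all approximations satisfying (A1)–(A3). Then $E$ is strictly convex and smooth and has property $(\Delta)$. The first two properties follow already from the case $T_{i,n}=T_i$.*

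*Consequently, for reflexive $E$, these three properties together are necessary and sufficient for this convergence statement.*

*Proof.* Translating all the mappings, we see that the hypothesis also applies, for any $v\in E$, to

$$(1+h_n)u_{n+1}+Nc_n(u_{n+1}-S_nu_{n+1})=u_n+h_nv,\qquad u_1=v. \tag{2.14}$$

*Strict convexity.* If it fails, there are distinct unit vectors $y,y'$ and a norm-one functional $f$ with $f(y)=f(y')=1$. Put $T_1x=f(x)y$ and $T_ix=f(x)y'$ for $i\ge2$. Then $C=\{0\}$. For $v=(y+(N-1)y')/N$, however, (2.14) gives $u_n=v\ne0$ for all $n$.

In the remaining two constructions all $N$ mappings are equal.

*Smoothness.* If it fails, some unit vector $y$ has two distinct norming functionals $f+g$ and $f-g$. Then
$$f(y)=1,\qquad g(y)=0,\qquad |f(x)|+|g(x)|\le\|x\|.$$
Choose $v$ with $f(v)=0$ and $g(v)=1$. For any 1-Lipschitz $\psi:\mathbb R\to\mathbb R$ with $\psi(0)=0$, the mapping
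$$Tx=\big(f(x)+\psi(g(x))\big)y$$
is nonexpansive and fixes $0$. For $\beta_n=g(u_n)$ and $\xi_n=f(u_n)$, equation (2.14) gives
$$(1+h_n+Nc_n)\beta_{n+1}=\beta_n+h_n,\qquad (1+h_n)\xi_{n+1}=\xi_n+Nc_n\psi(\beta_{n+1}).$$
The numbers $\beta_n$ are positive and independent of $\psi$. They tend to zero by Lemma 2.1.

If $\psi(s)=\lambda s$ for small $s>0$, then $\zeta_n=\xi_n+\lambda\beta_n$ eventually satisfies $(1+h_n)\zeta_{n+1}=\zeta_n+\lambda h_n$. Hence $\xi_n\to\lambda$.

Start with $\psi_0(s)=s^+/2$. Suppose $\psi_k$ is 1-Lipschitz and equals $(-1)^ks/2$ on a right neighborhood of $0$. Choose $n_k>k$ such that $(-1)^k\xi_{n_k}>1/4$ for $\psi=\psi_k$. Choose $\varepsilon_k>0$ in that neighborhood, smaller than $\beta_1,\dots,\beta_{n_k}$ and, if $k\ge1$, smaller than $\varepsilon_{k-1}/3$.

Let $\psi_{k+1}$ equal $\psi_k$ outside $(0,\varepsilon_k)$, equal $(-1)^{k+1}s/2$ on $[0,\varepsilon_k/3]$, and be affine on $[\varepsilon_k/3,\varepsilon_k]$. The slope on the last interval has absolute value one. The pointwise limit $\psi$ is therefore 1-Lipschitz, and it agrees with $\psi_k$ on $[\varepsilon_k,\infty)$. For this $\psi$ we have $(-1)^k\xi_{n_k}>1/4$ for every $k$, so $\{u_n\}$ diverges.

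*Property $(\Delta)$.* Suppose that $E$ is smooth and $(\Delta)$ fails. Passing to a subsequence and normalizing, we obtain a $\Delta$-null sequence of unit vectors $y_k$ and a vector $v$ such that $f_k=j(y_k)$ satisfies $f_k(v)\ge1$. Define
$$\varphi_k(x)=(1-\|x-y_k\|)^+,\qquad g_k(x)=\min\{f_k(x)^+,\ \varphi_k(x)+1/k\},$$
and put $U_kx=g_k(x)y_k$. Each $U_k$ is nonexpansive and fixes $0$. Since $\{y_k\}$ is $\Delta$-null, $U_kx\to0$ for every $x$.

We claim that if $S_n=U_k$ for all large $n$, with $k$ fixed, then $\|u_n\|>1/2$ infinitely often. Otherwise $\{u_n\}$ is bounded, and Lemma 2.2 gives $u_n-s_ny_k\to0$, where $s_n=g_k(u_n)\in[0,1/2]$ for large $n$. It follows that
$$\varphi_k(u_n)-s_n\to0,\qquad f_k(u_n)-s_n\to0.$$
Hence $g_k(u_n)=f_k(u_n)^+\ge f_k(u_n)$ for large $n$. Applying $f_k$ to (2.14), we get
$$(1+h_n)f_k(u_{n+1})\ge f_k(u_n)+h_n.$$
Lemma 2.1 gives $\liminf f_k(u_n)\ge1$, a contradiction.

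Construct $S_n$ in stages. At stage $k$, use $U_k$ until a new iterate has norm greater than $1/2$. The claim shows that this happens. Then pass to $U_{k+1}$ through the mappings $(1-\vartheta)U_k+\vartheta U_{k+1}$, increasing $\vartheta$ by $c_n/k$ at step $n$ and stopping at $1$. This takes finitely many steps, since $\sum c_n=\infty$.

The resulting mappings fix $0$ and satisfy (A1)–(A3) with $T_i=0$. Thus $C=\{0\}$, but $u_n\not\to0$. The last assertion follows from Theorem 2.5. ∎

Consider now the finite-dimensional scheme (1.4). By induction, $v_{n+1}\in E_n$. Thus (1.4) is (2.4) with $T_{i,n}=P_nT_i$, and (A1) holds. Condition (P2) is now understood for $\{v_n\}$.

**Theorem 2.7.** *Let $E$ be uniformly convex with a uniformly Gâteaux differentiable norm, and assume (P1) and (P2). If $\{\rho_E(d_n(x_*))\}$ is negligible, in particular if*
$$\rho_E(d_n(x_*))=o(\alpha_n),$$
*then the sequence (1.4) converges strongly to $x_*$.*

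*Proof.* Write $d_n=d_n(x_*)$. By Theorem 2.5 (i) and (ii), it suffices to show that $\{\delta_n(x_*,r)\}$ is negligible. As it is nonincreasing in $r$, we may assume $r\le1$.

Let $s=\|x-x_*\|\ge r$, and write
$$P_nT_ix-x_*=w+y,\qquad w=P_n(T_ix-x_*),\quad y=P_nx_*-x_*.$$
Then $\|w\|\le s$, $\|y\|=d_n$ and $P_ny=0$. Choose $w'\in E_n$ of norm $s$ such that $w$ lies on the segment $[-w',w']$. Since $\|P_n\|=1$, both $\|w'+y\|$ and $\|w'-y\|$ are at least $s$. Their sum is at most $2s+2s\rho_E(d_n/s)$. By convexity,
$$\|w+y\|\le\max_\pm\|w'\pm y\|\le s+2s\rho_E(d_n/s)\le s+2r\rho_E(d_n/r).$$
Now (1.2) gives $\delta_n(x_*,r)\le2L_0r^{-1}\rho_E(d_n)$. ∎

**Theorem 2.8.** *Let $E$ be a Hilbert space with orthogonal projections $P_n$, and put $q=2$; or let $E=l_q$, $1<q<\infty$, with coordinate projections $P_n$. Assume (P1) and fix $x_*\in E$.*

*(i) If $\{d_n(x_*)^q\}$ is negligible, then for all nonexpansive $T_i$ for which $x_*$ is the solution of (2.2), every sequence (1.4) satisfying (P2) converges strongly to $x_*$.*

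*(ii) If it is not negligible, there is an affine nonexpansive $T$ with $F(T)=\{x_*\}$ such that, for $T_1=\dots=T_N=T$, no sequence (1.4) satisfying (P2) converges strongly to $x_*$.*

*Proof.* Write $d_n=d_n(x_*)$.

(i) We have
$$\|P_nT_ix-x_*\|^q=\|P_n(T_ix-x_*)\|^q+d_n^q\le\|x-x_*\|^q+d_n^q.$$
Hence $\delta_n(x_*,r)\le d_n^q/(qr^{q-1})$, and Theorem 2.5 (i) and (ii) apply.

(ii) Since (2.5) fails and $P_nx_*\to x_*$, we can choose $\eta>0$ and indices $l_k<m_k<m_k'<l_{k+1}$ such that $E_{m_k}\ne E_{l_k}$ and, with $I_k=\{m_k,\dots,m_k'-1\}$,

$$\sum_{n\in I_k}h_n\le1,\qquad \sum_{n\in I_k}c_n\tau_n\ge\eta,\qquad \tau_n:=\|(P_{l_{k+1}}-P_n)x_*\|^q\quad(n\in I_k). \tag{2.15}$$

Let $Q_k=P_{l_{k+1}}-P_{l_k}$. Take a unit vector $a_k\in(P_{m_k}-P_{l_k})E$, and set
$$y_k=a_k-(P_{l_{k+1}}-P_{m_k})x_*,\qquad G_k=\|y_k\|^q,\qquad g_k=\|y_k\|^{q-2}j(y_k).$$
Then $y_k\in Q_kE$, $g_k=g_k\circ Q_k$, $g_k(y_k)=G_k$ and $1\le G_k\le1+\|x_*\|^q$. In particular, $\{g_k\}$ is bounded.

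Choose $\lambda_k\in(0,1)$ with $N(1-\lambda_k)\sum_{n\in I_k}c_n\le1$, and define
$$Tx=x_*+\sum_k\frac{\lambda_k}{G_k}\,g_k(x-x_*)\,y_k.$$
The terms lie in orthogonal, respectively disjointly supported, blocks. So the series converges, and
$$\|Tx-Tx'\|^q\le\sum_k\lambda_k^q\|Q_k(x-x')\|^q<\|x-x'\|^q\quad(x\ne x').$$
Thus $T$ is nonexpansive and $F(T)=\{x_*\}$.

For $n\in I_k$ we have $(I-P_n)y_k=-(P_{l_{k+1}}-P_n)x_*$. The explicit form of $j$ in these spaces gives
$$g_k((I-P_n)y_k)=\tau_n,\qquad g_k((I-P_n)x_*)=-\tau_n.$$
Consequently, with $s_n=g_k(v_{n+1}-x_*)$,
$$g_k(v_{n+1}-P_nTv_{n+1})=(1-\lambda_k)s_n-\tau_n\Big(1-\frac{\lambda_ks_n}{G_k}\Big).$$
Apply $g_k$ to (2.6), written for $\{v_n\}$, and sum over $I_k$. We obtain
$$N\sum_{n\in I_k}c_n\tau_n\Big(1-\frac{\lambda_ks_n}{G_k}\Big)=g_k(v_{m_k'}-v_{m_k})+\sum_{n\in I_k}h_ng_k(v_{n+1}-e_n)+N(1-\lambda_k)\sum_{n\in I_k}c_ns_n.$$

Suppose $v_n\to x_*$. Then $\max_{n\in I_k}|s_n|\to0$. Also $e_n\to0$ and $g_k(x_*)=g_k(Q_kx_*)\to0$. So the right side tends to zero. By (2.15), the left side is at least $N\eta/2$ for large $k$, a contradiction. ∎

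**Remark 1.** Property $(\Delta)$ is strictly weaker than uniform Gâteaux differentiability, even among uniformly convex spaces. Let $|\cdot|$ be the usual norm of $l_2$, let $\{\mathbf e_k\}$ be its standard basis, and define the compact injective operator $B$ by $B\mathbf e_k=\mathbf e_k/k$. On $\mathbb R\times l_2$ put
$$\|(s,y)\|^2=\Psi(s^2,|y|^2,|By|^2),\qquad \Psi(a,b,c)=2(a+b)+\sqrt{(a-b)^2+c^2}.$$
The function $\Psi-a-b$ is convex and nondecreasing in each variable on $[0,\infty)^3$. Hence $\|(s,y)\|^2-s^2-|y|^2$ is convex, and we have an equivalent uniformly convex norm. It is smooth, since the radicand vanishes only at the origin. It is not uniformly Gâteaux differentiable, because
$$\lim_k\|(1+t,\mathbf e_k)\|^2=2(1+t)^2+2+|(1+t)^2-1|$$
is not differentiable at $t=0$.

To verify $(\Delta)$, let $x_k=(s_k,y_k)$ be $\Delta$-null. It suffices to consider subsequences for which $s_k\to s$, $y_k\rightharpoonup y$ and $|y_k-y|^2\to b$. Then
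$$\lim_k\|x_k-(s',y')\|^2=\Psi\big((s-s')^2,\ b+|y-y'|^2,\ |B(y-y')|^2\big).$$
The only minimizer is $(s',y')=(s,y)$, so $(s,y)=0$. As $\Psi$ is Lipschitz,
$$\lim_k(\|x_k+tz\|^2-\|x_k\|^2)=O(t^2)$$
for every $z$. By (1.1), $\langle z,j(x_k)\rangle\to0$. Thus Theorem 2.5 applies to (1.3) in this space, whereas Theorems 1.1 and 1.2 do not.

**Remark 2.** Conditions (P1) and (P2) hold for
$$c_n=1,\qquad \alpha_n=n^{-a}\quad(0<a\le1),\qquad \gamma_n=\frac{\alpha_n^2}{\alpha_n^2+\|v_n-v_{n-1}\|}.$$
Suppose, in the setting of Theorem 2.8, that $d_n(x_*)$ has exact order $n^{-b}$. Then convergence of (1.4) is guaranteed for all problems with this solution $x_*$ if and only if $qb>a$. The condition of [5] requires $b>a$, together with a corresponding estimate at every other point of $C$.
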